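# One-Pass Sparse Kernel Logistic Regression with a Fast Agnostic Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse kernel logistic regression from one pass over $T$ i.i.d. examples, with no assumption on how the labels are generated. Sampling support vectors by the derivative of the loss is known to give a sparse classifier whose risk is within a constant factor of $L_*$, the smallest risk in the ball of radius $R$. We replace this factor by an additive term that decays at a fast rate. The key idea is to soften the sampling rule, apply variance reduction, and output the average of the class probabilities of *two* kernel classifiers. For a kernel bounded by one and a step size $\eta$ below an absolute constant, the expected excess risk is $O((R^2/\eta+\Gamma)/T)$, where $\Gamma$ is an effective dimension, and the expected number of support vectors is $O(TL_*+R^2\ln T/\eta)$. For inputs in the unit ball of $\mathbb R^d$, the expected excess risk is $O((R^2+d\ln(2+R))/T)$ for every distribution, with $O(d)$ memory and $O(d)$ time per example. The risk bound extends to all smooth, Lipschitz and convex negative log-likelihoods, including that of softmax regression.

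## 1. Introduction

Kernel logistic regression is a standard way to estimate class probabilities. On large data sets it is usually trained online, and the cost of both training and prediction is governed by the number of support vectors.

The OSKL algorithm of Zhang et al. (2013a) controls this number by keeping an example with probability proportional to the derivative of the loss. On i.i.d. data, with step size $\eta$, it keeps roughly $TL_*+R^2/\eta$ examples and has risk $(1+O(\eta))L_*+O(R^2/(\eta T))$. The factor in front of $L_*$ is costly on noisy data. Shrinking $\eta$ to remove it leaves an excess risk of order $R/\sqrt T$, however simple the kernel is.

For least squares, averaged stochastic gradient descent has excess risk $O(1/T)$ without strong convexity (Bach & Moulines, 2013). Bach (2014) asked whether logistic regression admits this rate, at the same cost per example, under simple assumptions such as bounded inputs. For algorithms that return one classifier from the ball, the answer is no: if $d\ge2$, $R\ge 2$ and $T=O(e^R)$, their worst-case expected excess risk is $\Omega(\sqrt{R/T})$ (Hazan et al., 2014).

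Improper algorithms, which may predict outside the model, escape this bound (Foster et al., 2018). Those known to achieve a rate polynomial in $R$ and nearly $1/T$ sample from a posterior, maintain a $d\times d$ matrix, or store the data.

In this paper, we show that a mixture of two classifiers suffices, and that a sparse first-order method finds them in one pass. The algorithm works in epochs and mixes the outputs of two consecutive epochs. We prove that sampling noise can make these outputs poor only if it also makes their losses differ. When their losses differ, averaging their probabilities gains more than the noise has cost. For i.i.d. data and a bounded kernel, the algorithm has the following properties in expectation.

- Its risk bound has leading constant one and holds for every distribution. No condition number or factor exponential in $R$ appears.
- Its number of support vectors obeys the bound of OSKL, up to a constant and a factor $\ln T$ on the additive term.
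- In $\mathbb R^d$, its excess risk is $O((R^2+d\ln(2+R))/T)$ with $O(d)$ memory and time per example. To our knowledge, no earlier one-pass algorithm of this cost has a distribution-free $\mathrm{poly}(d,R)/T$ rate.

The guarantees do not cover adversarial sequences, and we do not prove them with high probability.

## 2. Related Work

We review the three lines of work that are closest to ours.

**Online Sparse Kernel Learning** Budget algorithms delete support vectors when memory is full (Dekel et al., 2008; Zhao et al., 2012), whereas OSKL limits insertions. We keep the insertion probability of OSKL and change the weight of an inserted example. For the square loss, Nyström methods obtain fast rates from a small dictionary, at a cost per round quadratic in its size (Jézéquel et al., 2019). Our cost is linear in the number of support vectors, which we do not claim to be the smallest possible.

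**Fast Rates for Logistic Regression** Table 1 lists the main distribution-free results. High-probability bounds (van der Hoeven et al., 2023) and faster posterior sampling (Di Gennaro et al., 2026) are also available. Two-point combinations go back to the star estimator of Audibert (2007), which Vijaykumar (2021) applied to logistic regression without an efficient implementation. Babichev & Bach (2018) average probabilities along a constant-step trajectory. In finite dimension, their estimator has a limiting excess risk that depends on the step size.

*Table 1.* Expected excess logistic risk for inputs in the unit ball of $\mathbb R^d$ and $R\ge2$, up to constants.

| Method | Excess risk | Cost |
|---|---|---|
| Stochastic gradient descent, OSKL | $R/\sqrt T$ | $O(d)$ per example |
| Foster et al. (2018) | $d\ln(RT)/T$ | posterior sampling |
| Jézéquel et al. (2020) | $dR\ln(RT)/T$ | $\tilde O(d^2)$ per example |
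| Mourtada & Gaïffas (2022) | $(d+R^2)/T$ | refits the stored sample at each test point |
| This paper | $(d\ln R+R^2)/T$ | $O(d)$ per example |

When $R$ is large relative to $d$, the bounds in the second and third rows can be smaller than ours.

**Variance Reduction in One Pass** The corrected gradient that we use is due to Johnson & Zhang (2013) and Zhang et al. (2013b). Our epoch structure is essentially the streaming SVRG of Frostig et al. (2015). Their guarantees, like those of Bach & Moulines (2013) for logistic regression and of Chen et al. (2026), involve curvature or condition numbers of the problem. What we add is the soft sampling rule, the paired output, and an analysis that needs no lower bound on curvature.

## 3. Paired Online Sparse Learning by Soft Sampling (POSL)

We begin with notation. Let $\mathcal H$ be a separable Hilbert space, let $\mathcal B=\{f\in\mathcal H:\|f\|\le R\}$, and let $\pi_{\mathcal B}$ be the projection onto $\mathcal B$. The letter $C$ denotes absolute constants. For a positive trace-class operator $A$ with eigenvalues $\mu_1(A)\ge\mu_2(A)\ge\cdots$, define
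$$\Gamma_b(A)=\sum_j\ln\big(1+\min\{\mu_j(A),b\}\big).$$
It is nondecreasing in $b$ and $A$, and for $r\ge1$ it satisfies
$$\Gamma_b(A)\le\min\{\operatorname{tr}A,\ \ln\det(I+A),\ \operatorname{rank}(A)\ln(1+b)\},\qquad \Gamma_{rb}(rA)\le r\,\Gamma_b(A).\tag{1}$$

We state the algorithm for i.i.d. examples $\omega$ and a general loss $\phi(f;\omega)$ with $\phi(0;\omega)$ integrable. We assume, for every $\omega$:

**A1** $\phi(\cdot;\omega)$ is convex and its gradient is $\beta$-Lipschitz on $\mathcal H$.

**A2** $\|\nabla\phi(f;\omega)\|\le G$ for all $f\in\mathcal B$.

Let $F(f)=\mathrm E\,\phi(f;\omega)$, and let $f_*$ minimize $F$ over $\mathcal B$.

---

**Algorithm 1** Paired Online Sparse Learning (POSL)

**Input:** step size $\eta$, radius $R$, sample size $T\ge4$

1. Set $h_0=0$ and $K=\lfloor\log_2(T+4)\rfloor-2$. Draw $\hat k\in\{1,\dots,K\}$ with probabilities $q_k\propto4^k$, independently of the data.
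2. **For** $k=1,\dots,K$, with $m=m_k=2^k$:
   - Receive $\omega_1,\dots,\omega_m$ and accumulate $v=\frac1m\sum_i\nabla\phi(h_{k-1};\omega_i)$.
   - Set $f_1=h_{k-1}$. For $t=1,\dots,m$, receive a new example $\omega_t'$ and set
$$f_{t+1}=\pi_{\mathcal B}\big[f_t-\eta\big(\nabla\phi(f_t;\omega'_t)-\nabla\phi(h_{k-1};\omega'_t)+v\big)\big].$$
   - Set $h_k=\frac1m\sum_{t=2}^{m+1}f_t$.

**Output:** the pair $(\hat h,\hat h')=(h_{\hat k-1},h_{\hat k})$

---

The algorithm reads $2^{K+2}-4\le T$ examples. In $\mathbb R^d$ it stores a constant number of vectors, and it uses at most two gradients and $O(d)$ further operations per example.

Now let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel with $\kappa(\mathbf x,\mathbf x)\le1$, and let $y\in\{\pm1\}$. Write
$$\ell(z)=\ln(1+e^{-z}),\qquad a(z)=|\ell'(z)|=\frac1{1+e^z},\qquad L(f)=\mathrm E\,\ell(yf(\mathbf x)).$$
Attach to each example an independent uniform variable $U\in(0,1)$. OSKL replaces $a(z)$ by the indicator of $U<a(z)$. We use the *soft* weight
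$$s(z,U)=2\big(1-U/a(z)\big)_+=2\,(1-U-Ue^z)_+,$$
and run Algorithm 1 on the loss
$$\phi(f;\mathbf x,y,U)=\int_{yf(\mathbf x)}^\infty s(z,U)\,dz,\qquad \nabla\phi=-s(yf(\mathbf x),U)\,y\,\kappa(\mathbf x,\cdot).\tag{2}$$

**Remark 1** The weight is nonzero with probability $a(z)$, and integration gives $\mathrm E_U s=a(z)$ and $\mathrm E_U s^2=\frac43a(z)$. Hence $F=L$. Unlike the indicator, $s$ is Lipschitz in $z$: on its support, its derivative is $-2Ue^z\in[-2,0]$. So (2) satisfies A1 and A2 with $\beta=G=2$. This smoothness is what allows sampling to be combined with variance reduction.

The final predictor is
$$\hat p(y\mid\mathbf x)=\frac12\left(\frac1{1+e^{-y\hat h(\mathbf x)}}+\frac1{1+e^{-y\hat h'(\mathbf x)}}\right),$$
and its risk is $L(\hat p)=\mathrm E_{\mathbf x,y}[-\ln\hat p(y\mid\mathbf x)]$.

Let $N$ be the number of examples that ever receive a nonzero coefficient. The projection needs only $\|f_t\|^2$, $\langle f_t,v\rangle$ and $\|v\|^2$. These can be computed directly once per epoch and then updated in $O(N)$ operations per step. At most $4m_k$ examples have been read by the end of epoch $k$, so the amortized cost per example is $O(N)$ kernel evaluations and arithmetic operations.

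Our main theorem bounds both the risk and $N$.

**Theorem 1.** *There are absolute constants $c_1,C>0$ such that the following holds. Let the examples be i.i.d. from any distribution, let $\kappa(\mathbf x,\mathbf x)\le1$, and run Algorithm 1 on the loss (2) with $\eta\le c_1$. Put $L_*=L(f_*)$ and*
$$\Sigma_*=\mathrm E\big[a(yf_*(\mathbf x))\,\kappa(\mathbf x,\cdot)\otimes\kappa(\mathbf x,\cdot)\big].$$
*Then*
$$\mathrm E\,L(\hat p)\le L_*+\frac CT\left(\frac{R^2}\eta+\Gamma_{2+R}(\eta T\Sigma_*)\right),\tag{3}$$
*and*
$$\mathrm E\,N\le C\left(TL_*+\frac{R^2\ln T}{\eta}\right).\tag{4}$$

**Remark 2** Each of the three bounds in (1) gives a consequence of (3).

- *Any bounded kernel.* Since $a\le\ell$, we have $\operatorname{tr}\Sigma_*\le L_*$. The risk is at most $(1+C\eta)L_*+CR^2/(\eta T)$, which recovers the i.i.d. guarantee of OSKL up to constants.
- *Polynomial decay.* If $\mu_j(\Sigma_*)\le j^{-p}$ with $p>1$, the log-determinant is $O_p((\eta T)^{1/p})$. With $\eta=c_1T^{-1/(p+1)}$, the excess risk is $O_p((1+R^2)T^{-p/(p+1)})$. For fixed $R$, accuracy $\epsilon$ then takes $O_p(\epsilon^{-1-1/p})$ support vectors, against $O(\epsilon^{-2})$ from the bounds for OSKL.
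- *Dimension $d$.* With $\eta=c_1$, the excess risk is at most $C(R^2+d\ln(2+R))/T$. By the lower bound of Hazan et al. (2014), this is impossible if the pair is replaced by a single classifier in $\mathcal B$.

The risk bound is not specific to the logistic loss. Define
$$F_{\rm mix}(f,h)=\mathrm E\left[-\ln\frac{e^{-\phi(f;\omega)}+e^{-\phi(h;\omega)}}2\right].$$
When $\phi$ is a negative log-likelihood, this is the risk of the equal mixture of the two models.

**Theorem 2.** *There are absolute constants $c_2,C>0$ such that the following holds. Let the examples be i.i.d., assume A1 and A2, and let $\eta\le c_2/(\beta+G^2)$. With $M=\mathrm E[\nabla\phi(f_*;\omega)\otimes\nabla\phi(f_*;\omega)]$,*
$$\mathrm E\,F_{\rm mix}(\hat h,\hat h')\le F(f_*)+\frac CT\left(\frac{R^2}\eta+\Gamma_{2+GR}(\eta TM)\right).$$

**Remark 3** Let $\mathcal H=\mathbb R^d$ and take the largest allowed step size.

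- *Softmax and log-linear models.* Let $p_f(y\mid\mathbf x)\propto e^{\langle f,\Phi(\mathbf x,y)\rangle}$ on a finite label set, with $\|\Phi\|\le1$. The log-loss has $\beta\le1$ and $G\le2$. The mixture therefore has expected excess risk at most $C(R^2+d\ln(2+R))/T$ under arbitrary misspecification.
- *Smooth exp-concave losses.* Suppose in addition to A1 and A2 that $e^{-\alpha\phi}$ is concave on $\mathcal B$. Apply the theorem to $\alpha'\phi$ with $\alpha'=\min\{\alpha,1/(GR)\}$. By exp-concavity, the midpoint of the pair is at least as good as the mixture. Its expected excess risk is thus at most $C(\beta R^2+d(GR+1/\alpha))/T$. Koren (2013) asked for such a rate at linear cost per example. This answers the question over a Euclidean ball for losses satisfying A1 and A2, and does not cover nonsmooth losses.

## 4. Analysis

We prove both theorems together, without optimizing constants. Fix $\lambda=1/28000$, $c_2=\lambda/8$ and $c_1=c_2/6$. In both theorems we then have $\eta G^2\le\lambda/8$ and $\eta\beta\le1/144$.

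Write $g=g(\omega)=\nabla\phi(f_*;\omega)$, $M=\mathrm E[g\otimes g]$ and $\mathcal E(f)=F(f)-F(f_*)$. Let
$$D(f;\omega)=\phi(f;\omega)-\phi(f_*;\omega)-\langle g,f-f_*\rangle\ge0.$$
For $f\in\mathcal B$, optimality of $f_*$ gives $\mathrm E\,D(f;\omega)\le\mathcal E(f)$. A convex $\beta$-smooth function satisfies $\|\nabla\phi(f;\omega)-g\|^2\le2\beta D(f;\omega)$, so
$$\mathrm E\|\nabla\phi(f;\omega)-g\|^2\le2\beta\,\mathcal E(f).\tag{5}$$

We measure distances with the Huber function: $\psi(t)=t^2$ for $|t|\le1$, and $\psi(t)=2|t|-1$ otherwise. It is convex and even, and
$$\psi(t)\le2|t|,\qquad t^2\le(1+|t|)\psi(t),\qquad\psi(rt)\le r^2\psi(t)\quad(r\ge1).\tag{6}$$
Convexity and the last inequality give $\psi(t_1+\dots+t_n)\le n\sum_i\psi(t_i)$. Define the convex function
$$\Psi(\Delta)=\mathrm E_\omega\,\psi(\langle g,\Delta\rangle).$$

### 4.1. A Bound for One Epoch

Let $e_0=\mathcal E(0)$. For $k\ge1$, let $e_k=\frac1m\sum_{t=2}^{m+1}\mathrm E\,\mathcal E(f_t)$, where the $f_t$ are the iterates of epoch $k$. By convexity, $\mathrm E\,\mathcal E(h_k)\le e_k$. Let
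$$\xi_k=\mathrm Eg-\frac1m\sum_{i=1}^mg(\omega_i)$$
be the sampling error of the first half of that epoch.

**Lemma 1.** *For every $k\ge1$,*
$$(1-4\beta\eta)e_k\le9\beta\eta\,e_{k-1}+\frac{4R^2}{\eta m_k}+\mathrm E\langle\xi_k,h_k-h_{k-1}\rangle.$$

*Proof.* Condition on the earlier epochs. Put $h=h_{k-1}$, $b=v-\nabla F(h)$ and $\tilde F(f)=F(f)+\langle b,f\rangle$. The direction used at step $t$ is $\nabla\tilde F(f_t)+n_t$, where $n_t$ is the centered version of $\nabla\phi(f_t;\omega_t')-\nabla\phi(h;\omega_t')$. Given the past, $n_t$ has mean zero, and by (5) its second moment is at most $4\beta(\mathcal E(f_t)+\mathcal E(h))$.

Smoothness and convexity of $\tilde F$ give
$$\tilde F(f_{t+1})-\tilde F(f_*)\le\langle\nabla\tilde F(f_t),f_{t+1}-f_*\rangle+\frac\beta2\|f_{t+1}-f_t\|^2.$$
The optimality condition of the projection gives
$$\langle\nabla\tilde F(f_t)+n_t,f_{t+1}-f_*\rangle\le\frac{\|f_t-f_*\|^2-\|f_{t+1}-f_*\|^2-\|f_{t+1}-f_t\|^2}{2\eta}.$$
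We also have $\mathrm E\langle n_t,f_t-f_*\rangle=0$ and $-\langle n_t,f_{t+1}-f_t\rangle\le\eta\|n_t\|^2+\|f_{t+1}-f_t\|^2/(4\eta)$. Since $\beta\le1/(2\eta)$,
$$\mathrm E[\tilde F(f_{t+1})-\tilde F(f_*)]\le\frac{\mathrm E\|f_t-f_*\|^2-\mathrm E\|f_{t+1}-f_*\|^2}{2\eta}+4\beta\eta\,\mathrm E[\mathcal E(f_t)+\mathcal E(h)].$$
Average over $t$, use $f_1=h$, and remove the conditioning:
$$e_k+\mathrm E\langle b,h_k-f_*\rangle\le\frac{2R^2}{\eta m}+4\beta\eta(e_k+2e_{k-1}).\tag{7}$$

Because $\mathrm E[b\mid h]=0$, we may replace $h_k-f_*$ by $h_k-h$ in (7). Write $b=-\xi_k+b'$. Then $b'$ is the centered average of $\nabla\phi(h;\omega_i)-g(\omega_i)$, so (5) gives $\mathrm E\|b'\|^2\le2\beta e_{k-1}/m$. Hence
$$|\mathrm E\langle b',h_k-h\rangle|\le2R\sqrt{2\beta e_{k-1}/m}\le\beta\eta\,e_{k-1}+\frac{2R^2}{\eta m}.$$
Substituting into (7) completes the proof. ∎

### 4.2. Bounding the Sampling Error

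The last term of Lemma 1 is linear in $h_k-h_{k-1}$. We bound it by a small multiple of $\Psi(h_k-h_{k-1})$. This is an offset bound in the sense of Liang et al. (2015). Comparing $\Psi$ directly with a quadratic form would multiply the dimension by $GR$. To avoid this, we treat small values of $\langle g,\Delta\rangle$ by a PAC-Bayesian argument with a localized prior (Catoni, 2007), and large values by stability (Bousquet & Elisseeff, 2002).

**Lemma 2.** *Let $g_1,\dots,g_m$ be independent copies of $g$, and let $\xi=\mathrm Eg-\frac1m\sum_ig_i$. Then*
$$\mathrm E\sup_{\|\Delta\|\le2R}\big[\langle\xi,\Delta\rangle-5\lambda\Psi(\Delta)\big]\le\frac Cm\left(\frac{R^2}\eta+\Gamma_{2+GR}(\eta mM)\right).$$

*Proof.* Write $\Gamma=\Gamma_{2+GR}(\eta mM)$. Almost surely $g\perp\ker M$. The supremum is therefore the increasing limit of the suprema over the spans of the leading eigenvectors of $M$. Projecting $g$ onto such a span increases neither $\|g\|$ nor $\Gamma$. By monotone convergence, we may assume that $\mathcal H$ has finite dimension.

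*Step 1: a stable maximizer.* Let $\hat\Delta$ maximize
$$\langle\xi,\Delta\rangle-5\lambda\Psi(\Delta)-\frac{\|\Delta\|^2}{2\eta m}$$
over $\|\Delta\|\le2R$. The supremum in the lemma is at most
$$\langle\xi,\hat\Delta\rangle-5\lambda\Psi(\hat\Delta)+\frac{2R^2}{\eta m}.\tag{8}$$
The objective is $1/(\eta m)$-strongly concave, so $\hat\Delta$ is an $\eta m$-Lipschitz function of $\xi$. Replacing one $g_i$ thus moves $\hat\Delta$ by at most $2\eta G$.

Let $S=(I/\eta+mM)^{-1}$, draw $\zeta\sim\mathcal N(0,S)$ independently, and put $w=\hat\Delta+\zeta$. Then $\mathrm E\langle\xi,\hat\Delta\rangle=\mathrm E\langle\xi,w\rangle$.

Split $t=\chi(t)+\tau(t)$, where $\chi$ clips to $[-1,1]$. For $\rho\in\{\chi,\tau\}$ define
$$Z_\rho(w)=\mathrm E_g\,\rho(\langle g,w\rangle)-\frac1m\sum_i\rho(\langle g_i,w\rangle),$$
so that $\langle\xi,w\rangle=Z_\chi(w)+Z_\tau(w)$.

Let $V(w)=\mathrm E_g\,\chi(\langle g,w\rangle)^2$. Since $\chi(t+t')^2\le2\psi(t)+2t'^2$,
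$$\mathrm E\,V(w)\le2\,\mathrm E\Psi(\hat\Delta)+2\operatorname{tr}(SM)\le2\,\mathrm E\Psi(\hat\Delta)+\frac{2\Gamma}m.\tag{9}$$
For the last step, put $x_j=\eta m\mu_j(M)$. Then $m\operatorname{tr}(SM)=\sum_jx_j/(1+x_j)$, and $x/(1+x)\le\ln(1+\min\{x,2\})$.

*Step 2: large values.* Let $w^{(i)}$ be obtained from $w$ by replacing $g_i$ with an independent copy and keeping $\zeta$. It has the law of $w$ and is independent of $g_i$. Therefore
$$\mathrm E\,Z_\tau(w)=\frac1m\sum_i\mathrm E\big[\tau(\langle g_i,w^{(i)}\rangle)-\tau(\langle g_i,w\rangle)\big].$$
The two arguments of $\tau$ differ by at most $2\eta G^2\le\lambda/4$. The function $\tau$ is 1-Lipschitz and vanishes on $[-1,1]$. So if $|t-t'|\le\lambda/4$, then
$$|\tau(t)-\tau(t')|\le\frac\lambda4\mathbf 1\{|t|>1/2\}\le\lambda\chi(t)^2.$$
Taking $t=\langle g_i,w^{(i)}\rangle$ yields
$$\mathrm E\,Z_\tau(w)\le\lambda\,\mathrm E\,V(w).\tag{10}$$

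*Step 3: small values.* For a fixed vector $u$, $Z_\chi(u)$ is an average of $m$ independent centered variables, each bounded by $2$ and of variance at most $V(u)$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathrm E\exp\big(\lambda mZ_\chi(u)-\lambda^2mV(u)\big)\le1.$$
Set
$$\nu=\frac{2\lambda^2}{1+2GR},\qquad S_0=(I/\eta+\nu mM)^{-1}.$$
We apply the Donsker–Varadhan inequality $\int X\,dQ\le\mathrm{KL}(Q\|Q_0)+\ln\int e^X dQ_0$ with $Q=\mathcal N(\hat\Delta,S)$ and the fixed prior $Q_0=\mathcal N(0,S_0)$. Taking expectations and using Jensen's inequality,
$$\mathrm E\,Z_\chi(w)\le\lambda\,\mathrm E\,V(w)+\frac{\mathrm E\,\mathrm{KL}(Q\|Q_0)}{\lambda m}.\tag{11}$$
As $S\preceq S_0$, the formula for the divergence between Gaussians gives
$$2\,\mathrm{KL}(Q\|Q_0)\le\frac{\|\hat\Delta\|^2}\eta+\nu m\langle\hat\Delta,M\hat\Delta\rangle+\sum_j\ln\frac{1+x_j}{1+\nu x_j}.$$
By (6), $\langle\hat\Delta,M\hat\Delta\rangle\le(1+2GR)\Psi(\hat\Delta)$. Each ratio in the sum is at most $\min\{1+x_j,1/\nu\}$, and $1/\nu\le\lambda^{-2}(2+GR)$. By (1), the sum is at most $\lambda^{-2}\Gamma$. Hence
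$$\frac{\mathrm{KL}(Q\|Q_0)}{\lambda m}\le\lambda\Psi(\hat\Delta)+\frac Cm\left(\frac{R^2}\eta+\Gamma\right).\tag{12}$$

Combining (9)–(12) gives $\mathrm E\langle\xi,\hat\Delta\rangle\le5\lambda\,\mathrm E\Psi(\hat\Delta)+C(R^2/\eta+\Gamma)/m$. The lemma now follows from (8). ∎

Apply Lemma 2 with $\Delta=h_k-h_{k-1}$ in Lemma 1. Since $\beta\eta\le1/144$, we obtain
$$e_k\le\frac{e_{k-1}}8+u_k,\qquad u_k=10\lambda\,\mathrm E\Psi(h_k-h_{k-1})+\frac C{m_k}\left(\frac{R^2}\eta+\Gamma_{2+GR}(\eta m_kM)\right).\tag{13}$$

### 4.3. The Gain from Mixing

For real numbers $x$ and $x'$,
$$-\ln\frac{e^{-x}+e^{-x'}}2=\frac{x+x'}2-\ln\cosh\frac{x-x'}2.$$
In the setting of Theorem 2, define
$$J(f,h)=\mathrm E\ln\cosh\frac{\phi(f;\omega)-\phi(h;\omega)}2.$$
In the setting of Theorem 1, define $J$ in the same way with the logistic loss $\ell(yf(\mathbf x))$ in place of $\phi$. In both settings, the excess risk of the mixture of $f$ and $h$ equals
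$$\frac{\mathcal E(f)+\mathcal E(h)}2-J(f,h).\tag{14}$$

**Lemma 3.** *In both settings, for all $f,h\in\mathcal B$,*
$$\Psi(f-h)\le140\,\big(J(f,h)+\mathcal E(f)+\mathcal E(h)\big).$$

*Proof.* First, $\psi(t)\le9\ln\cosh(t/2)$. For $|t|\le1$ this follows from $\ln\cosh x\ge x^2/2-x^4/12$. For $t>1$ it follows by comparing derivatives, since $\frac92\tanh\frac12>2$.

In the setting of Theorem 2, we have the identity
$$\langle g,f-h\rangle=\big(\phi(f;\omega)-\phi(h;\omega)\big)-D(f;\omega)+D(h;\omega).$$
Applying $\psi$, using (6) and taking expectations gives
$$\mathrm E\,\psi(\langle g,f-h\rangle)\le27J(f,h)+6\,\mathcal E(f)+6\,\mathcal E(h).\tag{15}$$

In the setting of Theorem 1, $g$ also carries the sampling noise. Let $z,z',z_*$ be the margins $yf(\mathbf x),yh(\mathbf x),yf_*(\mathbf x)$, and put $a_*=a(z_*)$. The soft weight is at most $2$ and is nonzero with probability $a_*$, so
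$$\Psi(f-h)\le4\,\mathrm E[a_*\psi(z-z')].$$
We split the sampling probability by the identity
$$a_*=a_*^2+\ell''(z_*).$$

For the first part, (6) gives $a_*^2\psi(z-z')\le\psi(a_*(z-z'))$. The expectation of this is bounded by (15), applied to the logistic loss itself.

For the second part, $|\ell'''|\le\ell''$ implies $\ell''(z_*+r)\ge e^{-|r|}\ell''(z_*)$. Integrating twice, with $t=|z-z_*|$,
$$\ell(z)-\ell(z_*)-\ell'(z_*)(z-z_*)\ge\ell''(z_*)(e^{-t}+t-1)\ge\frac14\ell''(z_*)\psi(t).$$
The last step holds because $e^{-t}+t-1\ge t^2/3$ on $[0,1]$, and its derivative exceeds $1/2$ for $t\ge1$. The expectation of the left side is at most $\mathcal E(f)$, and the same argument applies to $h$. Since $\psi(z-z')\le2\psi(z-z_*)+2\psi(z'-z_*)$,
$$\mathrm E[\ell''(z_*)\psi(z-z')]\le8\,(\mathcal E(f)+\mathcal E(h)).$$
The two parts give $\Psi(f-h)\le108J(f,h)+56(\mathcal E(f)+\mathcal E(h))$. ∎

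### 4.4. Proof of the Risk Bounds

Let $\varepsilon=(R^2/\eta+\Gamma_{2+GR}(\eta TM))/T$. We first bound the initial error. Since $\|\nabla F(f_*)\|^2=\|\mathrm Eg\|^2\le\mu_1(M)$,
$$e_0\le R\sqrt{\mu_1(M)}+\frac{\beta R^2}2\le\frac{R^2}\eta+\eta\mu_1(M).\tag{16}$$
As $\eta\mu_1(M)\le\eta G^2\le1$, this is at most $2T\varepsilon$.

Let $X=\sum_kq_ke_k$ and $X'=\sum_kq_ke_{k-1}$. Because $q_{k+1}=4q_k$, we have $X'\le4X+q_1e_0$. By (13), $X\le X'/8+\sum_kq_ku_k$. These imply $X\le q_1e_0/4+2\sum_kq_ku_k$, and so
$$X+X'\le3q_1e_0+10\sum_kq_ku_k.$$
From $q_k\le4^{k-K}$ and $T<2^{K+3}$, both $q_1$ and $\sum_kq_k/m_k$ are at most $16/T$.

Put $W=\mathrm E[\mathcal E(\hat h)+\mathcal E(\hat h')]\le X+X'$. Lemma 3 and $100\lambda\cdot140=1/2$ give
$$W\le100\lambda\,\mathrm E\Psi(\hat h'-\hat h)+C\varepsilon\le\frac12\mathrm E\,J(\hat h,\hat h')+\frac W2+C\varepsilon.$$
Since $J\ge0$, it follows that $W/2-\mathrm E\,J(\hat h,\hat h')\le C\varepsilon$. By (14), this proves Theorem 2.

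For the loss (2), we have $G=2$ and $M=\frac43\Sigma_*$. By (1), $\Gamma_{2+2R}(\eta TM)\le2\Gamma_{2+R}(\eta T\Sigma_*)$, which proves (3). ∎

### 4.5. Proof of the Sparsity Bound

An example gets a nonzero coefficient only if $U<a(yf(\mathbf x))$ for a classifier $f$ at which its gradient is evaluated. Given $f$, this has probability at most $L(f)$, because $a\le\ell$. Counting both halves of each epoch,
$$\mathrm E\,N\le3\sum_{k=1}^Km_k(L_*+e_k+e_{k-1}).\tag{17}$$

The log-loss of a mixture is nonnegative, so $J(f,h)\le L_*+(\mathcal E(f)+\mathcal E(h))/2$. By Lemma 3,
$$10\lambda\,\mathrm E\Psi(h_k-h_{k-1})\le\frac1{20}\Big(L_*+\frac32(e_k+e_{k-1})\Big).$$
Also, $\Gamma_{2+GR}(\eta m_kM)\le\eta m_k\operatorname{tr}M\le\frac43\eta m_kL_*$. Substituting both bounds into (13) and rearranging,
$$e_k\le\frac{e_{k-1}}4+C\left(L_*+\frac{R^2}{\eta m_k}\right).$$
With $m_0=1$, this reads $m_ke_k\le\frac12m_{k-1}e_{k-1}+C(m_kL_*+R^2/\eta)$. Sum over $k$, and use (16) with $\mu_1(M)\le\frac43L_*$:
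$$\sum_{k=0}^Km_ke_k\le C\left(TL_*+\frac{KR^2}\eta\right).$$
Inserting this into (17) proves (4). ∎

## 5. Conclusion

We have given a one-pass algorithm that samples support vectors by the derivative of the logistic loss and has a fast excess risk bound for every distribution, in expectation and for i.i.d. data. A soft weight makes the sampled loss smooth enough for variance reduction. The remaining sampling error is offset by the gain from mixing two consecutive solutions.

Three questions remain open here: whether the bound holds with high probability, whether a comparable regret bound is possible at linear cost on adversarial sequences, and how large the step size can be taken, since our constants are very conservative.
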